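\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ham}{Ham}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ty}{\tilde y}
\newcommand{\smin}{s_{\min}}

\title{Confident Learning Beyond Thresholds:\\ Minimax Estimation of Label Noise under Prediction Errors of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confident learning (CL) estimates the joint distribution of noisy and true labels from a model's predicted probabilities. Its main theorem allows centered, symmetric prediction errors, provided that no error carries a probability across a class threshold. We show that the restriction on size can be removed. A cubic statistic of the label and the prediction cancels the unknown, class-dependent covariance of the errors. Suppose there are $m$ classes, the noise matrix has least singular value at least $\gamma$, and the centered errors have size at most $\sigma\ge1$ and third moment at most $\kappa$. From $n$ examples we estimate the joint with expected $\ell_1$ error
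\[
O\big((m\gamma^{-2}+\sqrt m\,\gamma^{-3})(\kappa+\sigma^3/\sqrt n)\big).
\]
The bound holds for every $n$ and every class prior, and it needs no anchor points, class separation or repeated labels. For large $n$, small $\kappa$ and $\sigma\ge8\gamma$, we prove that it is minimax optimal up to an absolute constant. For errors without skew, we also find label errors with asymptotically Bayes-optimal accuracy, and exactly when the predictions of different classes have disjoint compact supports.
\end{abstract}

\section{Introduction}

When a model disagrees with a label, either one may be at fault. How wrong can the model be before the noise in the labels can no longer be measured? We study this question using only the two inputs of confident learning: one noisy label and one vector of out-of-sample predicted probabilities per example.

\citet{cl} gave an answer in their per-example robustness theorem (their Theorem 2). If every predicted probability is perturbed symmetrically, and by less than its distance to a class threshold, then counting the examples above the thresholds asymptotically finds the label errors and the joint distribution of noisy and true labels. The permitted window is narrow. With ten balanced classes and $10\%$ uniform label noise, the probability of the true class may move by less than $0.09$, and this window closes as the label noise tends to zero. In effect, the predictions must already separate the true classes perfectly.

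Other guarantees require anchor points \citep{patrini}, sufficiently scattered posteriors \citep{li}, or neighbors that share a true label \citep{hoc}. The recent finite-sample bounds of \citet{dejuan} allow overlapping classes, at the price of a bias proportional to the impurity of the purest region that can be selected. When the predictions of different classes overlap everywhere, more data does not remove this bias.

We use the other half of the CL hypothesis, the symmetry of the errors. The label and the prediction are two conditionally independent measurements of the same column of the noise matrix. Moment methods usually need three. The absence of skew replaces the third. For two classes, a third-moment assumption was used for identification by \citet{chl08}, whose work is the closest precedent for this idea.

This paper makes three contributions. First, we prove a finite-sample robustness theorem for any number of classes, in which the size of the prediction errors affects only the number of examples needed (Theorem~\ref{thm:upper}). Second, we prove a lower bound that matches it simultaneously in the sample size, the number of classes, the conditioning of the noise matrix, and the size and skew of the errors (Theorem~\ref{thm:lower}). Third, we find label errors asymptotically as well as an oracle that knows the distribution (Theorem~\ref{thm:labels}). A single procedure is valid under both the hypotheses of \citet{cl} and ours (Corollary~\ref{cor:both}).

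Section~\ref{sec:setup} fixes the problem, Section~\ref{sec:methods} defines the methods, and Section~\ref{sec:theory} states the results. Two examples (Section~\ref{sec:examples}), related work (Section~\ref{sec:related}) and open questions (Section~\ref{sec:conclusion}) follow. All proofs are in the Appendix.

\section{Framework and Problem Set-up}\label{sec:setup}

Each example has a latent true label $y^*\in[m]$, where $m\ge2$, an observed label $\ty\in[m]$, and a vector $\hat p\in\R^m$ of predicted probabilities. As in the theory of \citet{cl}, $\hat p$ need not lie in the simplex.

\paragraph{Assumptions} The triples $(y_k^*,\ty_k,\hat p_k)$, $k\in[n]$, are i.i.d., and $\ty$ is independent of $\hat p$ given $y^*$. This holds when the label noise is class-conditional and the model is trained on separate data. Under cross-validation it holds within each held-out fold, conditionally on the other folds.

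\paragraph{Notation} The noise matrix is $Q_{ij}=p(\ty=i\mid y^*=j)$. Its columns are $q_j$ and its least singular value is $\smin(Q)\le1$. The latent prior is $\pi$, and $D=\diag(\pi)$. The joint distribution of $(\ty,y^*)$ is $J=QD$. We write $W=e_{\ty}$ for the one-hot label and $\eta=q_{y^*}$ for the \emph{ideal} prediction. Every integrable prediction decomposes as
\[
\hat p=\eta+b+\xi,\qquad b=\E[\hat p-\eta],
\]
with an unknown shift $b$ and a per-example error $\xi$. For vectors, matrices and tensors, $\|\cdot\|$ and $\|\cdot\|_1$ are the entrywise $\ell_2$ and $\ell_1$ norms. The operator $\Sym$ averages a tensor over permutations of its indices. It does not increase $\|\cdot\|$.

\paragraph{Goal} From the pairs $(\ty_k,\hat p_k)$ we want to estimate $J$ and to recover the $y_k^*$. The loss for the joint is
\[
d(\hat J,J)=\min_{\Pi}\|\hat J\Pi-J\|_1,
\]
where $\Pi$ ranges over permutation matrices. To name the latent classes, we order the columns of an estimated noise matrix so as to maximize its trace. If each diagonal entry of $Q$ strictly maximizes its row, the true order is the unique maximizer for $Q$, and hence for every matrix close enough to $Q$.

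\begin{definition}[Drift, Skew and Size]
The errors have \emph{drift} at most $\beta$, \emph{skew} at most $\kappa$ and \emph{size} at most $\sigma$ if
\[
\E\big\|\E[\xi\mid y^*]\big\|\le\beta,\qquad \big\|\E\,\xi^{\otimes3}\big\|\le\kappa,\qquad \E\|\xi\|^6\le\sigma^6 .
\]
\end{definition}

The skew is taken over the whole population, so skews of different classes may cancel. If $\hat p$ is a probability vector, then $\|\xi\|\le2\sqrt2$, so $\sigma=3$ is valid for every $m$.

\section{Methods}\label{sec:methods}

CL first assigns examples to true classes and then counts them. Large errors make the assignments unreliable, so we estimate the joint first and assign examples afterwards.

\subsection{Count: Estimate the Joint from Corrected Moments}

The targets of the counting step are the moments of the ideal prediction,
\[
G=G(Q,\pi)=\sum_j\pi_j\,q_j^{\otimes2},\qquad T=T(Q,\pi)=\sum_j\pi_j\,q_j^{\otimes3}.
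\]

\paragraph{The corrected moments} Remove the shift by setting $\hat V_k=\hat p_k-\frac1n\sum_l(\hat p_l-W_l)$. With
\[
F(w,v)=\tfrac32\Sym(w\otimes v\otimes v)-\tfrac12v^{\otimes3},
\]
define
\[
\hat G=\frac1n\sum_k\Sym(W_k\otimes\hat V_k),\qquad \hat T=\frac1n\sum_kF(W_k,\hat V_k).
\]

\paragraph{The estimated joint} Given $\gamma\in(0,1]$, let $(\hat Q,\hat\pi)$ be a measurable minimizer of
\begin{equation}\label{eq:fit}
\|G(Q',\pi')-\hat G\|+\|T(Q',\pi')-\hat T\|
\end{equation}
over the compact set of probability vectors $\pi'$ and column-stochastic matrices $Q'$ with $\smin(Q')\ge\gamma$. Name the classes by the trace rule and put $\hat J=\hat Q\diag(\hat\pi)$.

\paragraph{A closed form} Problem \eqref{eq:fit} is not convex. The following alternative needs neither optimization nor $\gamma$. Draw a standard Gaussian vector $u$. Let the columns $\bar q_j$ of $\bar Q$ be the eigenvectors of $\hat T(u,\cdot,\cdot)\hat G^{-1}$, scaled to sum to one, and let $w_j$ be the $j$th row of $\bar Q^{-1}$. Output the matrix $\hat J^{\rm cf}$ with columns
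\begin{equation}\label{eq:cf}
\hat J^{\rm cf}_j=\hat T(\cdot,w_j,w_j)+2\big(\hat G(w_j,w_j)-\hat T(w_j,w_j,w_j)\big)\bar q_j .
\end{equation}
If a step is undefined over the reals, output any joint distribution. The tensor $\hat T$ need not be stored. The cost is $O(nm^2+m^3)$ arithmetic operations and one $m\times m$ eigendecomposition.

\subsection{Rank and Prune: Find Label Errors}\label{sec:prune}

Let $\hat r_k$ be the average of the one-hot labels of the $\lceil\sqrt n\rceil$ other examples whose predictions are nearest to $\hat p_k$. Examples at equal distance share their weight equally. Rank the candidate true labels and choose
\begin{equation}\label{eq:label}
\hat y_k=\argmax_{j\in[m]}\ \hat Q_{\ty_kj}\,(\hat Q^{-1}\hat r_k)_j .
\end{equation}
Example $k$ is pruned if $\hat y_k\ne\ty_k$.

\paragraph{Choosing between moments and thresholds} The confident joint of \citet{cl} uses the threshold $t_i$, the mean of coordinate $i$ of $\hat p$ over the examples labeled $i$. An example goes to the bin of its largest coordinate among those that reach their thresholds, and to no bin if none does. Let $C_{il}$ be the fraction of all examples that have label $i$ and bin $l$. For a nonnegative matrix $M$ with columns $M_l$, put $\mathcal G(M)=\sum_lM_lM_l^\top/\|M_l\|_1$, omitting zero columns. The \emph{checked procedure} tests whether
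\begin{equation}\label{eq:test}
\|\mathcal G(C)-\hat G\|\le\tau_n:=n^{-1/2}\log n .
\end{equation}
If so, it reports $C$ and the bins, named by the trace rule, and unbinned examples keep their labels. Otherwise it reports $\hat J$ and the labels \eqref{eq:label}.

\section{Theory}\label{sec:theory}

We begin with population moments, pass to finite samples and the lower bound, and end with individual label errors. Throughout,
\[
\Gamma=\frac m{\gamma^2}+\frac{14\sqrt m}{\gamma^3}.
\]

\subsection{Population Moments}

We first record the hypothesis to be relaxed. Let $t_i^*=\sum_jQ_{ij}\,p(y^*=j\mid\ty=i)$ be the ideal threshold.

\begin{condition}[Bounded Diffraction; \citealp{cl}]\label{cond:cl}
All $\pi_j$ are positive, and $Q_{ii}>t_i^*>Q_{ij}$ for $j\ne i$. Given $y^*=j$, each coordinate $\xi_i$ is uniform on $[-|Q_{ij}-t_i^*|,\,|Q_{ij}-t_i^*|]$.
\end{condition}

This is their per-example diffracted condition with nondegenerate intervals. The inequalities express their requirements of a row-maximal diagonal and no label collisions.

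\begin{condition}[Unskewed Diffraction]\label{cond:ours}
$\E[\xi\mid y^*]=0$, $\E\,\xi^{\otimes3}=0$ and $\E\|\xi\|^6<\infty$.
\end{condition}

Among errors with six moments, Condition~\ref{cond:ours} covers all those for which $\xi$ and $-\xi$ have the same law given $y^*$. Their scale, shape and correlations may vary arbitrarily with the class. In particular, it covers Condition~\ref{cond:cl} when the coordinates are drawn independently or with joint symmetry. Corollary~\ref{cor:both} handles every other coupling.

\begin{lemma}[Covariance Cancellation]\label{lem:identity}
Let $V=\hat p-b$ and suppose $\E\|\xi\|^3<\infty$. Then
\begin{align*}
\E\Sym(W\otimes V)&=G+\Sym\E[\eta\otimes\xi],\\
\E F(W,V)&=T+\tfrac32\Sym\E[\eta\otimes\eta\otimes\xi]-\tfrac12\E\,\xi^{\otimes3}.
\end{align*}
Under Condition~\ref{cond:ours}, the right-hand sides equal $G$ and $T$.
\end{lemma}

No term quadratic in $\xi$ survives, which is why the size of the errors causes no bias. The next lemma converts moments into the joint.

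\begin{lemma}[Prior-Free Stability]\label{lem:stable}
Let $Q,Q'$ be column-stochastic with least singular values at least $\gamma$, and let $\pi,\pi'$ be any probability vectors. The corresponding joints and moments satisfy
\[
d(J',J)\le\Gamma\,\big(\|G'-G\|+\|T'-T\|\big).
\]
\end{lemma}

The inequality is global. It needs no lower bound on the class priors and no assumption that the moments are close.

\subsection{Noisy Predicted Probabilities of Any Size}

\begin{theorem}[Unbounded Per-Example Robustness]\label{thm:upper}
Suppose $\smin(Q)\ge\gamma$, and the errors have drift at most $\beta$, skew at most $\kappa$ and size at most $\sigma$, where $\sigma\ge1$. For every $n$,
\[
\E\,d(\hat J,J)\le\Big(\frac m{\gamma^2}+\frac{14\sqrt m}{\gamma^3}\Big)\Big(5\beta+\kappa+\frac{354\,\sigma^3}{\sqrt n}\Big).
\]
In particular, under Condition~\ref{cond:ours} the joint is identified up to class names and is estimated at rate $n^{-1/2}$.
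\end{theorem}

For unskewed, centered probability outputs and fixed $\gamma$, the bound is $O(m/\sqrt n)$ however imbalanced the classes are. This is also the worst-case order of the error of the empirical $m\times m$ table computed with every true label in hand.

The closed form attains the same bound to first order.

\begin{proposition}[Closed-Form Estimation]\label{prop:cf}
Fix $Q$ with $\smin(Q)\ge\gamma$, a positive prior $\pi$, and a vector $u$ for which $Q^\top u$ has distinct entries, as almost every $u$ does. As $\varepsilon=\|\hat G-G\|+\|\hat T-T\|\to0$,
\[
d(\hat J^{\rm cf},J)\le(m\gamma^{-2}+2\sqrt m\,\gamma^{-3})\,\varepsilon+O(\varepsilon^2),
\]
where the constant in the remainder depends on $Q,\pi,u$.
\end{proposition}

Let $\mathcal P(m,\gamma,\sigma,\kappa)$ be the set of laws satisfying the hypotheses of Theorem~\ref{thm:upper} with $\beta=0$.

\begin{theorem}[Minimax Optimality]\label{thm:lower}
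There is an absolute constant $c>0$ with the following property. For all $m\ge2$, $0<\gamma<1$ and $\sigma\ge\max(1,8\gamma)$, there are $n_0$ and $\kappa_0>0$ such that, for $n\ge n_0$ and $0\le\kappa\le\kappa_0$, every estimator $\check J$ based on the pairs $(\ty_k,\hat p_k)$ satisfies
\[
\sup_{\mathcal P(m,\gamma,\sigma,\kappa)}\E\,d(\check J,J)\ge c\Big(\frac m{\gamma^2}+\frac{\sqrt m}{\gamma^3}\Big)\Big(\kappa+\frac{\sigma^3}{\sqrt n}\Big).
\]
This remains true if each diagonal entry of $Q$ must strictly maximize its row and column.
\end{theorem}

Thus large errors cost a factor $\sigma^6$ in sample size, whereas skew causes an error that no sample size removes. Centering alone does not identify the joint.

\subsection{Finding Label Errors}

When predictions overlap, some mistakes are unavoidable. The benchmark is the Bayes error $R^*=\inf_f p\big(f(\hat p,\ty)\ne y^*\big)$.

\begin{theorem}[Optimal and Exact Label Errors]\label{thm:labels}
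Assume Condition~\ref{cond:ours}, $\smin(Q)\ge\gamma$, all $\pi_j>0$, and that each diagonal entry of $Q$ strictly maximizes its row.
\begin{enumerate}
\item[(a)] The expected fraction of examples with $\hat y_k\ne y_k^*$ tends to $R^*$. For every procedure based on the pairs $(\ty_k,\hat p_k)$, this expected fraction is at least $R^*$.
\item[(b)] If the laws of $\hat p$ given $y^*=j$, $j\in[m]$, have pairwise disjoint compact supports, then with probability tending to one, $\hat y_k=y_k^*$ for all $k\in[n]$.
\end{enumerate}
\end{theorem}

Part (b) applies when the errors are bounded, in any norm, by a constant smaller than half the least distance between columns of $Q$. For the ten-class example in the Introduction, every coordinate may move by $0.44$. The factor one half is sharp: the symmetric errors $\pm(q_j-q_l)/2$ give $R^*>0$ as soon as classes $j$ and $l$ can receive a common label.

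\begin{corollary}[One Procedure for Both Conditions]\label{cor:both}
Assume either Condition~\ref{cond:cl} or the hypotheses of Theorem~\ref{thm:labels}. The checked procedure estimates $J$ with $\ell_1$ error $O_P(n^{-1/2}\log n)$, and its expected fraction of wrong labels tends to $R^*$. Under Condition~\ref{cond:cl}, $R^*=0$ and the confident joint is reported with probability tending to one, for any coupling of the errors and even if $Q$ is singular.
\end{corollary}

\section{Examples}\label{sec:examples}

Take two balanced classes with flip rate $0.4$. The first coordinate of the ideal prediction is $0.6$ or $0.4$, and both ideal thresholds are $0.52$. In both examples $\hat p$ is a probability vector and Condition~\ref{cond:ours} holds, so Theorem~\ref{thm:upper} recovers the flip rate $0.4$.

\paragraph{Wide uniform errors} Let $\xi_1=-\xi_2$ be uniform on $[-0.4,0.4]$. At the limiting thresholds, an example enters the correct bin with probability $0.6$ and the wrong bin with probability $0.35$. Its bin therefore agrees with its given label with probability $0.5$ and disagrees with probability $0.45$. After normalization, the confident joint converges to the flip rate $9/19\approx0.47$.

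\paragraph{No pure region} Let the first coordinate of $\hat p$ be $0.7$ or $0.3$, favoring the true class with probability $3/4$. The errors are centered, and the skews of the two classes cancel. The label agrees with the favored class with probability $0.55$. The same law of $(\ty,\hat p)$ would arise from a perfect classifier and flip rate $0.45$, and that second model has anchor points and pure neighborhoods. So any estimator that is consistent under either of those assumptions alone converges to $0.45$ on these inputs. The second model has nonzero drift, so their assumptions and ours are not nested.

\section{Related Work}\label{sec:related}

\paragraph{Confident learning} The ideal prediction, the shift, and the model of centered symmetric errors are due to \citet{cl}. Their theorem is asymptotic and gives no rate or lower bound. \citet{zheng} analyze label correction from an approximation of the noisy posterior. Rule \eqref{eq:label} combines the standard inversion of the noise matrix \citep{patrini} with nearest-neighbor regression \citep{stone}. The new ingredient in Theorem~\ref{thm:labels} is an estimate of $Q$ that stays consistent under overlap.

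\paragraph{Label noise estimation} Irreducibility and anchor points \citep{blanchard,patrini} and sufficient scattering \citep{li} identify $Q$ from extreme posteriors. Theorem 1 of \citet{dejuan} bounds the error in column $j$ by a sampling term plus a bias. The bias is proportional to an optimization error plus the least value of $p(y^*\ne j\mid\text{selected})$ at a given coverage. For selection based on $\hat p$, that value is at least $1/4$ in our second example. Theorem~\ref{thm:upper} has no such term. On the other hand, these methods do not need centered predictions, and they can use the raw features.

\paragraph{Three measurements} Identification from three conditionally independent measurements goes back to \citet{kruskal}. See \citet{liu} for label noise and \citet{zhang} for crowdsourcing. \citet{hoc} obtain $G$ and $T$ from the labels of an example and two neighbors assumed to share its true class. Our objective \eqref{eq:fit} is essentially their moment fit, applied to moments obtained in a different way. Lemma~\ref{lem:stable} is also useful in their setting: with $n$ independent label triples, the fit \eqref{eq:fit} has expected error at most $4\Gamma/\sqrt n$.

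\paragraph{Two measurements} \citet{chl08} identify a regression on a misclassified binary variable in closed form, assuming that the regression error has zero conditional third moment. They treat general discrete variables in \citet{chl09}, where the regression error is independent of the latent variable. That independence fails under Condition~\ref{cond:cl}, whose widths depend on the class. Their regression function is unrestricted, while ours is tied to $Q$. This tie is what gives the linear identity of Lemma~\ref{lem:identity} for every $m$, with class-dependent errors and only an unconditional restriction on skew.

\paragraph{Tensor methods} Correcting a third moment for noise covariance is familiar from spherical Gaussian mixtures \citep{hsu}. The eigenvector step of our closed form is simultaneous diagonalization \citep{leurgans}, and \eqref{eq:cf} is a one-step correction of it. The perturbation bounds of \citet{anandkumar} depend on the smallest weight, and those of \citet{auddy} concern nearly orthogonal components. Lemma~\ref{lem:stable} has neither restriction. Our lower bound starts from the classical rotation ambiguity of second moments.

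\section{Conclusion and Future Work}\label{sec:conclusion}

Centered prediction errors without skew can be arbitrarily large and still permit consistent estimation of label noise and Bayes-optimal detection of label errors. We determined the minimax cost of their size and of their skew.

Three limitations remain. First, centering is inherited from \citet{cl} and is a real restriction: a model that shrinks its predictions toward the prior has drift. Theorem~\ref{thm:upper} bounds the effect of drift, but we do not claim that this term is optimal. Second, the lower bound is for large $n$ and small $\kappa$, and it uses outputs that may leave the simplex. Third, the efficient estimator matches Theorem~\ref{thm:upper} only once the moment error is small. An efficient estimator with the same guarantee for every $n$ and every prior would be of interest.

\appendix
\section{Proofs}

\subsection{Lemma~\ref{lem:identity} (Covariance Cancellation)}

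\begin{proof}
Symmetric tensors are determined by their homogeneous forms. Fix $u\in\R^m$ and put $w=u^\top W$, $a=u^\top\eta$ and $x=u^\top\xi$, so that $u^\top V=a+x$. Conditional independence gives $\E[w\mid y^*,\hat p]=a$. Hence $\E[w(a+x)]=\E a^2+\E[ax]$, and
\begin{align*}
\E\big[\tfrac32w(a+x)^2-\tfrac12(a+x)^3\big]
&=\E\big[\tfrac32a(a+x)^2-\tfrac12(a+x)^3\big]\\
&=\E\big[a^3+\tfrac32a^2x-\tfrac12x^3\big].
\end{align*}
These are the two identities. Since $\eta$ is a function of $y^*$, the terms linear in $\xi$ are unchanged when $\xi$ is replaced by $\E[\xi\mid y^*]$. They therefore vanish under Condition~\ref{cond:ours}.
\end{proof}

\subsection{Lemma~\ref{lem:stable} (Prior-Free Stability)}

\begin{proof}
Let $\varepsilon=\|G'-G\|+\|T'-T\|$. Distinct columns of $Q$ are at distance at least $\sqrt2\gamma$, and the same holds for $Q'$. So the pairs $(j,l)$ with $\|q_j-q'_l\|<\gamma/\sqrt2$ form a partial matching. Extend it to a permutation and relabel the primed classes so that
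\begin{equation}\label{eq:sep}
\|q_j-q_l'\|\ge\gamma/\sqrt2\qquad(j\ne l).
\end{equation}
Put $A=Q^{-1}Q'$, with columns $a_l$, and define
\[
X_{jl}=\pi'_lA_{jl},\qquad Y_{jl}=\pi_j(A^{-1})_{lj}.
\]

\emph{Step 1: invert each model in one index.} Applying $Q^{-1}\otimes Q'^{-1}$ to $G'-G$ gives $X-Y$. Applying $I\otimes Q^{-1}\otimes Q'^{-1}$ to $T'-T$ gives the tensor whose fiber $(\cdot,j,l)$ is $X_{jl}q'_l-Y_{jl}q_j$. Both maps have operator norm at most $\gamma^{-2}$, so
\begin{equation}\label{eq:fiber}
\|X-Y\|\le\gamma^{-2}\|G'-G\|,\qquad
\Big(\sum_{j,l}\|X_{jl}q'_l-Y_{jl}q_j\|^2\Big)^{1/2}\le\gamma^{-2}\|T'-T\|.
\end{equation}
Now $X_{jl}(q'_l-q_j)=(X_{jl}q'_l-Y_{jl}q_j)-(X_{jl}-Y_{jl})q_j$ and $\|q_j\|\le1$. Therefore
\[
\sum_{j,l}X_{jl}^2\|q'_l-q_j\|^2\le\gamma^{-4}\varepsilon^2 .
\]
Define $\delta_l\ge0$ by $\delta_l^2=\gamma^{-2}\sum_jA_{jl}^2\|q'_l-q_j\|^2$. Then $\sum_l(\pi_l'\delta_l)^2\le\gamma^{-6}\varepsilon^2$, and Cauchy--Schwarz gives
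\begin{equation}\label{eq:delta}
\sum_l\pi'_l\delta_l\le\sqrt m\,\gamma^{-3}\varepsilon .
\end{equation}

\emph{Step 2: bound one column.} Fix $l$ and write $\alpha=A_{ll}$ and $s^2=\sum_{j\ne l}A_{jl}^2$. For every $j$ we have $\|a_l-e_j\|\le\|q'_l-q_j\|/\gamma$. Taking $j=l$ gives $|\alpha(1-\alpha)|\le\delta_l$. For $j\ne l$, \eqref{eq:sep} gives
\[
s\le\|a_l-e_j\|+1\le(1+\sqrt2)\|q'_l-q_j\|/\gamma .
\]
Square this, multiply by $A_{jl}^2$, and sum over $j\ne l$. The result is $s^4\le(1+\sqrt2)^2\delta_l^2$, so $s^2\le3\delta_l$. Considering $\alpha\le1$ and $\alpha>1$ separately shows that $|1-\alpha|\le1-\alpha+2|\alpha(1-\alpha)|$. Also $1-\alpha=1-\|a_l\|^2+s^2-\alpha(1-\alpha)$. Together these give
\begin{equation}\label{eq:column}
|1-A_{ll}|\le1-\|a_l\|^2+6\delta_l .
\end{equation}

\emph{Step 3: sum over columns.} Since $Q^{-1}GQ^{-\top}=D$ has trace one,
\[
\sum_l\pi'_l(1-\|a_l\|^2)=\tr\big(Q^{-1}(G-G')Q^{-\top}\big)\le\sqrt m\,\gamma^{-2}\varepsilon .
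\]
With \eqref{eq:delta}, \eqref{eq:column} and $\gamma\le1$, this yields $\sum_l|\pi'_l-X_{ll}|\le7\sqrt m\,\gamma^{-3}\varepsilon$. Property \eqref{eq:sep} is symmetric in the two models, so exchanging them gives $\sum_l|\pi_l-Y_{ll}|\le7\sqrt m\,\gamma^{-3}\varepsilon$. Finally,
\[
\|J'-J\|_1\le\sum_l\Big(|\pi'_l-X_{ll}|+\|X_{ll}q'_l-Y_{ll}q_l\|_1+|Y_{ll}-\pi_l|\Big).
\]
The middle terms involve $m^2$ entries in total, so by \eqref{eq:fiber} their sum is at most $m\gamma^{-2}\varepsilon$.
\end{proof}

\subsection{Theorem~\ref{thm:upper} (Unbounded Per-Example Robustness)}

\begin{proof}
Let $\varepsilon=\|\hat G-G\|+\|\hat T-T\|$. The true pair $(Q,\pi)$ is feasible in \eqref{eq:fit}, so the fitted moments are within $2\varepsilon$ of the true ones. By Lemma~\ref{lem:stable}, $d(\hat J,J)\le2\Gamma\varepsilon$. It remains to prove
\begin{equation}\label{eq:eps}
\E\varepsilon\le\tfrac52\beta+\tfrac12\kappa+177\sigma^3/\sqrt n .
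\end{equation}
Write $\|Z\|_{L^r}=(\E\|Z\|^r)^{1/r}$. Since $\sigma\ge1$, we have $\|V\|_{L^6}\le2\sigma$ and $\|V-W\|_{L^6}\le\sigma+\sqrt2\le3\sigma$. There are three sources of error.

\emph{Bias.} By Lemma~\ref{lem:identity} and $\|\eta\|\le1$, the means of $\Sym(W\otimes V)$ and $F(W,V)$ differ from $G$ and $T$ by at most $\beta$ and $\frac32\beta+\frac12\kappa$, respectively.

\emph{Sampling.} An average of $n$ i.i.d.\ copies of $Z$ deviates from its mean by at most $\|Z\|_{L^2}/\sqrt n$ in $L^2$. Here $\|W\otimes V\|_{L^2}\le2\sigma$ and $\|F(W,V)\|_{L^2}\le\frac32(2\sigma)^2+\frac12(2\sigma)^3\le10\sigma^3$. The contribution is at most $12\sigma^3/\sqrt n$.

\emph{Estimating the shift.} We have $\hat V_k=V_k-\zeta$, where $\zeta=\frac1n\sum_l(V_l-W_l)$ has mean zero. Thus $\|\zeta\|_{L^2}\le3\sigma/\sqrt n$ and $\|\zeta\|_{L^4}\le3\sigma$. Replacing $V_k$ by $\hat V_k$ changes the second moment by at most $\|\zeta\|$. For $\|w\|=1$, the derivative of $F(w,\cdot)$ at $v$ has operator norm at most $3\|v\|+\frac32\|v\|^2\le\frac32(1+\|v\|)^2$. By Cauchy--Schwarz,
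\begin{align*}
\E\|F(W_k,\hat V_k)-F(W_k,V_k)\|&\le\tfrac32\E\big[(1+\|V_k\|+\|\zeta\|)^2\|\zeta\|\big]\\
&\le\tfrac32(6\sigma)^2\cdot3\sigma/\sqrt n=162\sigma^3/\sqrt n .
\end{align*}
Since $12+3+162=177$, this proves \eqref{eq:eps}.
\end{proof}

\subsection{Proposition~\ref{prop:cf} (Closed-Form Estimation)}

\begin{proof}
The matrix $T(u,\cdot,\cdot)G^{-1}=Q\diag(Q^\top u)Q^{-1}$ has simple real eigenvalues, and its eigenvectors $q_j$ sum to one. Near such a matrix, the eigenvectors scaled in this way are real and smooth. So $\bar Q=Q+O(\varepsilon)$ after ordering the columns, and $A=\bar Q^{-1}Q=I+O(\varepsilon)$.

For fixed $\bar Q$, formula \eqref{eq:cf} is linear in $(\hat G,\hat T)$. At $(G,T)$ its value is
\begin{align*}
\sum_l\pi_lA_{jl}^2\big(q_l+2(1-A_{jl})\bar q_j\big)
&=\pi_j\big(q_j+2(A_{jj}-1)(q_j-\bar q_j)\big)+O(\varepsilon^2)\\
&=\pi_jq_j+O(\varepsilon^2).
\end{align*}
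Now evaluate it at $(\Delta_2,\Delta_3)=(\hat G-G,\hat T-T)$. Let $L\le\gamma^{-1}+O(\varepsilon)$ be the operator norm of $\bar Q^{-1}$. The vectors $\Delta_3(\cdot,w_j,w_j)$ are distinct fibers of $(I\otimes\bar Q^{-1}\otimes\bar Q^{-1})\Delta_3$, so their $\ell_1$ norms sum to at most $mL^2\|\Delta_3\|$. In the same way,
\[
\sum_j|\Delta_2(w_j,w_j)|\le\sqrt mL^2\|\Delta_2\|,\qquad \sum_j|\Delta_3(w_j,w_j,w_j)|\le\sqrt mL^3\|\Delta_3\|.
\]
The claim follows from $\|\bar q_j\|_1=1+O(\varepsilon)$ and $\gamma\le1$.
\end{proof}

\subsection{Theorem~\ref{thm:lower} (Minimax Optimality)}

\begin{proof}
We construct models with different joints and the same observable law. They have different skews, which gives the term in $\kappa$. We then cancel the skew with added noise that is hard to detect, which gives the term in $n$. Constants in $O(\cdot)$, and the meaning of ``small,'' may depend on $m,\gamma,\sigma$.

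\emph{Step 1: a base model.} Fix $g$ with $\gamma<g<\min(1,2\gamma)$. Let $\mu=\one/m$ and $f_j=e_j-\mu$. Take the uniform prior and the noise matrix $Q_0=gI+(1-g)\mu\one^\top$. Its columns are $\mu+gf_j$, its entries are positive, and $\smin(Q_0)=g$. Given $y^*=j$, draw the prediction $V$ from
\[
P_j=\frac12\delta_{\mu+2gf_j}+\frac1{4m}\sum_l\big(\delta_{\mu+2gf_l}+\delta_{\mu-2gf_l}\big),
\]
where $\delta_x$ is a point mass. The $P_j$ have a common finite support, and their means are $\mu+gf_j$. With probability $1/2$ the error is $gf_{y^*}$. Otherwise it is $U-gf_{y^*}$, with $U$ symmetric and independent of $y^*$. Since $\E f_{y^*}=0$, the third moments in the two cases are opposite. So the skew is zero. All errors have norm less than $3g$.

\emph{Step 2: rotate the latent classes.} Let $N=\binom m2$. For $\theta\in\R^N$, let $\Theta$ be the antisymmetric matrix with $\Theta_{ij}=\theta_{ij}$ for $i<j$. Let $o_l$ be the columns of the orthogonal matrix $e^\Theta$, and put $c_l=\one^\top o_l$. Define
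\[
\pi_l^\theta=\frac{c_l^2}m,\qquad q_l^\theta=\frac{Q_0o_l}{c_l},\qquad P_l^\theta=\frac1{c_l}\sum_j(o_l)_jP_j .
\]
Each of $\pi^\theta$, $q_l^\theta$ and $P_l^\theta$ has total mass one, and $P_l^\theta$ has mean $q_l^\theta$. For small $\theta$, continuity shows that they are probability distributions, that $\smin(Q_\theta)>\gamma$, that the diagonal of $Q_\theta$ strictly maximizes its rows and columns, and that all errors have norm at most $3g\le3\sigma/4$. The shift and drift are zero. By orthogonality,
\[
\sum_l\pi_l^\theta q_l^\theta P_l^\theta=\frac1mQ_0\sum_j\Big(\sum_lo_l(o_l)_j\Big)P_j=\frac1m\sum_jQ_0e_j\,P_j .
\]
Hence the law of $(\ty,V)$ does not depend on $\theta$.

Let $K_\theta$ be the third moment of the error. By Lemma~\ref{lem:identity}, $T_\theta-\frac12K_\theta$ is determined by the law of $(\ty,V)$, so $K_\theta=2(T_\theta-T_0)$. Here $T_\theta=\frac1m\sum_lc_l^{-1}(Q_0o_l)^{\otimes3}$. At $\theta=0$, the derivatives of $o_j,o_i,c_j,c_i$ with respect to $\theta_{ij}$ are $e_i,-e_j,1,-1$. The derivative of $\sum_lc_l^{-1}o_l^{\otimes3}$ is therefore $(e_i-e_j)^{\otimes3}$. Since $Q_0(e_i-e_j)=g(e_i-e_j)$,
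\begin{equation}\label{eq:K}
K_\theta=\frac{2g^3}m\sum_{i<j}\theta_{ij}(e_i-e_j)^{\otimes3}+O(\|\theta\|^2).
\end{equation}
Column $j$ of the joint $J_\theta$ is $c_jQ_0o_j/m$. Thus, for $i<j$,
\begin{equation}\label{eq:J}
(J_\theta)_{ij}-\frac{1-g}m\pi_j^\theta=\frac gm\theta_{ij}+O(\|\theta\|^2),\qquad
\pi^\theta=\mu+\frac2m\Theta^\top\one+O(\|\theta\|^2).
\end{equation}
The two left-hand sides are linear functions of $J_\theta$, with $\ell_1$ operator norms at most $2$ and $1$. The columns of $J_0$ are distinct, so $d(J_\theta,J_{\theta'})=\|J_\theta-J_{\theta'}\|_1$ for small $\theta,\theta'$.

\emph{Step 3: two hypercubes.} For small $a>0$, we define maps $\omega\mapsto\theta(\omega)$ on $\{\pm1\}^M$ such that
\begin{equation}\label{eq:ham}
d(J_{\theta(\omega)},J_{\theta(\omega')})\ge\rho\,\Ham(\omega,\omega'),
\end{equation}
where $\Ham$ is the Hamming distance.
\begin{itemize}
\item \emph{Cube I.} Let $M=N$ and $\theta=a\omega$. The first part of \eqref{eq:J} bounds the distance below by $(ga/m)\Ham-O(a^2)$. So \eqref{eq:ham} holds with $\rho=ga/(2m)$, and $\rho M\ge agm/8$.
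\item \emph{Cube II.} Let $M=\lfloor m/2\rfloor$, $z=\sum_{l\le M}\omega_l(e_{2l-1}-e_{2l})$ and $\Theta=am^{-1/2}(\one z^\top-z\one^\top)$. Then $\Theta^\top\one=a\sqrt m\,z$. The second part of \eqref{eq:J} bounds the distance below by $(8a/\sqrt m)\Ham-O(a^2)$. So \eqref{eq:ham} holds with $\rho=4a/\sqrt m$, and $\rho M\ge a\sqrt m$.
\end{itemize}
In both cubes, neighboring vertices satisfy $\|\theta-\theta'\|^2\le8a^2$. We use the cube with the larger value of $\rho M$, for which
\begin{equation}\label{eq:diam}
\rho M\ge a(gm+\sqrt m)/9 .
\end{equation}

\emph{Step 4: the term in $\kappa$.} Each tensor $(e_i-e_j)^{\otimes3}$ has six nonzero entries off the main diagonal, and these positions are disjoint for different pairs. Hence
\[
\Big\|\sum_{i<j}\theta_{ij}(e_i-e_j)^{\otimes3}\Big\|^2=6\|\theta\|^2+\|\Theta\one\|^2 .
\]
On Cube I this quantity has average $8Na^2\le4m^2a^2$. On Cube II it is at most $(6m+m^2)a^2\le4m^2a^2$. By \eqref{eq:K}, either cube has a vertex $\theta$ with $\|K_{\pm\theta}\|\le5g^3a$ when $a$ is small. For small $\kappa>0$, take $a=\kappa/(5g^3)$. The models $\pm\theta$ then belong to $\mathcal P(m,\gamma,\sigma,\kappa)$, have the same observable law, and have joints at distance at least $\rho M$. Every estimator has, on one of them, risk at least
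\begin{equation}\label{eq:lb1}
\frac{\rho M}2\ge\frac\kappa{90}\Big(\frac m{g^2}+\frac{\sqrt m}{g^3}\Big).
\end{equation}

\emph{Step 5: cancel the skew.} Let $h=\sigma/12$ and $v_{ij}=h(e_i-e_j)$ for $i<j$. Cubes of vectors span the symmetric three-tensors. We can therefore enlarge $\{v_{ij}\}$ to a finite set $\mathcal V$ of pairwise nonparallel vectors of length $\sqrt2h$ whose cubes span that space. Let $\Lambda_0$ be a symmetric law with support $\{\pm v,\pm2v:v\in\mathcal V\}$ that gives mass $1/(8N)$ to each of the points $\pm v_{ij},\pm2v_{ij}$. The signed measure
\[
\nu_v=\delta_{2v}-2\delta_v+2\delta_{-v}-\delta_{-2v}
\]
has mass zero, mean zero and third moment $12v^{\otimes3}$. By \eqref{eq:K}, we can write $-K_\theta=12\sum_v\lambda_v(\theta)v^{\otimes3}$, where
\[
\lambda_{v_{ij}}(\theta)=-\frac{g^3\theta_{ij}}{6mh^3}+O(\|\theta\|^2)
\]
and every other coefficient is $O(\|\theta\|^2)$. For small $\theta$, $\Lambda_\theta=\Lambda_0+\sum_v\lambda_v(\theta)\nu_v$ is a probability law with mean zero and third moment $-K_\theta$.

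In model $\theta$, now take $\hat p=V+S$, with $S\sim\Lambda_\theta$ independent of everything else. Third moments of independent centered vectors add, so the skew is zero. The drift remains zero. The error has norm at most $3\sigma/4+2\sqrt2h\le\sigma$. These models therefore lie in $\mathcal P(m,\gamma,\sigma,0)$.

\emph{Step 6: the term in $n$.} For neighboring vertices and small $a$,
\[
\chi^2(\Lambda_\theta\,\|\,\Lambda_{\theta'})=8N\cdot10\cdot\frac{g^6\|\theta-\theta'\|^2}{36m^2h^6}+O(a^3)\le\frac{9a^2g^6}{h^6},
\]
because $N\le m^2/2$, $\|\theta-\theta'\|^2\le8a^2$ and $80/9<9$. The law of $(\ty,V)$ does not depend on $\theta$. By data processing, the Kullback--Leibler divergence between the two laws of the observed sample is at most $9na^2g^6/h^6$. Take $a=h^3/(6g^3\sqrt n)$, which is small for large $n$. The divergence is then at most $1/4$, and by Pinsker's inequality the total variation distance is at most $1/2$.

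Assouad's lemma \citep[Theorem 2.12]{tsybakov} states that if neighboring laws on $\{\pm1\}^M$ are within total variation $1/2$, then every estimator $\hat\omega$ has $\max_\omega\E\Ham(\hat\omega,\omega)\ge M/4$. Given $\check J$, let $\hat\omega$ index the nearest joint of the cube in $d$. The triangle inequality and \eqref{eq:ham} give $\rho\Ham(\hat\omega,\omega)\le2d(\check J,J_{\theta(\omega)})$. By \eqref{eq:diam}, the maximum risk is at least
\begin{equation}\label{eq:lb2}
\frac{\rho M}8\ge\frac{h^3}{432\sqrt n}\Big(\frac m{g^2}+\frac{\sqrt m}{g^3}\Big).
\end{equation}
Averaging \eqref{eq:lb1} and \eqref{eq:lb2}, with $g<2\gamma$ and $h=\sigma/12$, proves the theorem.
\end{proof}

\subsection{Theorem~\ref{thm:labels} (Optimal and Exact Label Errors)}

\begin{proof}
Theorem~\ref{thm:upper}, positivity of $\pi$ and the trace rule give $\hat Q\to Q$ in probability.

\emph{Part (a).} Let $r(v)=\E[W\mid\hat p=v]$. By conditional independence, $Q^{-1}r(v)$ is the law of $y^*$ given $\hat p=v$, and
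\[
s_{ij}(v):=Q_{ij}\,(Q^{-1}r(v))_j=p(\ty=i,\,y^*=j\mid\hat p=v).
\]
The examples are independent, so given all observations, $y_k^*=j$ with probability $s_{\ty_kj}(\hat p_k)/r_{\ty_k}(\hat p_k)$. Maximizing this over $j$ is optimal and errs with probability $R^*$. This proves the lower bound.

The theorem of \citet{stone} states the following. For i.i.d.\ data with Euclidean covariates and a bounded response, the $\ell$-nearest-neighbor average, with ties sharing weight, converges in $L^1$ to the regression function at an independent covariate, provided that $\ell\to\infty$ and $\ell/n\to0$. Hence $\E\|\hat r_1-r(\hat p_1)\|\to0$. It follows that
\[
Z_n=\max_{i,j}\big|\hat Q_{ij}(\hat Q^{-1}\hat r_1)_j-s_{ij}(\hat p_1)\big|\to0
\]
in probability. Comparing \eqref{eq:label} with the optimal choice gives
\[
p(\hat y_1\ne y_1^*)-R^*\le\E\min\{1,\ 2Z_n/r_{\ty_1}(\hat p_1)\}.
\]
The denominator is almost surely positive and does not depend on $n$, so the right-hand side tends to zero. By exchangeability, every example has the same error probability.

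\emph{Part (b).} Let $r_0>0$ be the least distance between the supports, and let $\ell=\lceil\sqrt n\rceil$. Cover the union of the supports by finitely many open balls of radius $r_0/2$ centered in it. Each ball has positive probability. So, with probability tending to one, each contains more than $\ell$ predictions. On this event, every neighbor used in $\hat r_k$ is at distance less than $r_0$ from $\hat p_k$, and therefore has true label $y^*_k$.

Condition on all predictions and true labels. The noisy labels are then independent, and the weights in $\hat r_k$ are fixed, sum to one, and are at most $1/\ell$. On the event above, Hoeffding's inequality bounds the conditional probability that $\max_k\|\hat r_k-q_{y^*_k}\|_\infty>t$ by $2nm\,e^{-2\ell t^2}$, which tends to zero for each $t>0$. So, uniformly in $k$ and $j$, the score in \eqref{eq:label} differs from $Q_{\ty_kj}\one\{j=y_k^*\}$ by $o_P(1)$. Almost surely, $Q_{\ty_ky_k^*}$ is at least the smallest positive entry of $Q$. Hence all maximizers are correct with probability tending to one.
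\end{proof}

\subsection{Corollary~\ref{cor:both} (One Procedure for Both Conditions)}

\begin{proof}
We have $\mathcal G(J)=G$ and $\mathcal G(QM)=Q\mathcal G(M)Q^\top$. Differentiating $x\mapsto xx^\top/\one^\top x$ shows that $\mathcal G$ is $3$-Lipschitz in $\|\cdot\|_1$ on nonnegative matrices. Under either hypothesis the drift is zero, so the proof of Theorem~\ref{thm:upper} gives $\hat G-G=O_P(n^{-1/2})$.

\emph{Case 1 (Condition~\ref{cond:cl}).} Since $\E[\xi\mid y^*,\ty]=0$, the thresholds satisfy $t=t^*+b+O_P(n^{-1/2})$. Almost surely, coordinate $i$ of $\hat p-t^*-b$ is positive for $i=y^*$ and negative otherwise. An example is therefore placed in the bin of its true label unless one of these coordinates has absolute value at most $\|t-t^*-b\|_\infty$. Each coordinate has a bounded density. For fixed $L$, the expected fraction of examples with a coordinate within $L/\sqrt n$ of zero is thus $O(L/\sqrt n)$. By Markov's inequality, all but a fraction $O_P(n^{-1/2})$ of the examples are binned correctly.

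Consequently $C-J=O_P(n^{-1/2})$ and $\mathcal G(C)-\hat G=O_P(n^{-1/2})$. With probability tending to one, test \eqref{eq:test} passes and the trace rule leaves the names unchanged. The expected fraction of wrong labels tends to zero. The lower bound in Theorem~\ref{thm:labels}(a) uses only independence of the examples, so $R^*=0$.

\emph{Case 2 (hypotheses of Theorem~\ref{thm:labels}).} Theorems~\ref{thm:upper} and \ref{thm:labels} control $\hat J$ and the labels \eqref{eq:label}. It remains to control the bins on the event that the test passes.

Let $H_{jl}$ be the fraction of examples with true label $j$ and bin $l$. As the thresholds vary, each bin is a Boolean combination of a bounded number of half-spaces, so the bins form a VC class. Empirical frequencies converge uniformly over a VC class at rate $O_P(n^{-1/2})$ \citep[Sections 2.5--2.6]{vdv}. For fixed thresholds, the bin is independent of $\ty$ given $y^*$. It follows that $C-QH=O_P(n^{-1/2})$.

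On the event \eqref{eq:test} we therefore have $Q(\mathcal G(H)-D)Q^\top=O_P(\tau_n)$. Since $Q$ is invertible,
\[
\sum_l\max_jH_{jl}\ \ge\ \sum_{l:H_l\ne0}\frac{\|H_l\|^2}{\|H_l\|_1}=\tr\mathcal G(H)\ \ge\ 1-O_P(\tau_n).
\]
So the map $l\mapsto\argmax_jH_{jl}$ sends the bin to the true label for all but a fraction $O_P(\tau_n)$ of the examples. Every class has positive probability, so this map is a permutation outside an event of vanishing probability. After this permutation, $C$ is within $O_P(\tau_n)$ of $J$, and the trace rule selects it. Thus the event that the test passes contributes $O_P(\tau_n)$ to the error in the joint and $o(1)$ to the expected fraction of wrong labels.
\end{proof}

\end{document}
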